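# Source Design Beyond Covariance: The Euler Error Floor for Gaussian Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

How much sampling error can the choice of source remove from flow matching? We study the target $\mathcal N(0,I_d)$ with the exact population field, independent coupling, linear interpolation, and $N$ uniform Euler steps. The best Gaussian source is known to leave a Wasserstein error of order $\sqrt d/N$. We optimize over all source distributions. When $N$ and $d$ exceed an absolute constant, the optimal error is $\exp(-N^{\Theta(d)})$. A constant number of steps therefore gives an error that is doubly exponentially small in the dimension. The lower bound holds for every source, every $N\ge2$, and every $d\ge1$, so no source makes this sampler exact. It follows from a distribution-free bound on the tails of the Euler output. The upper bound uses a compactly supported multiscale source that depends on $N$ and $d$.

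## 1 Introduction

A flow-matching sampler is inexact even when its velocity field is known, and the error depends on the source. Anonymous (2026) treats this dependence as a design problem and solves it for Gaussian sources and targets, under independent coupling and linear interpolation. Matching the target covariance is uniquely optimal for every $N\ge2$ uniform Euler steps. For the standard Gaussian target, the remaining error is asymptotic to $(1+\pi/2)\sqrt d/(2N)$. Does this floor come from the sampler, or from the restriction to Gaussian sources?

We keep the target, coupling, path, grid, and solver fixed, and allow any source. A positive floor remains, but for large $N$ and $d$ its size is $\exp(-N^{\Theta(d)})$. The two bounds have a common explanation. A suitable source reproduces the target arbitrarily well inside a ball of radius $N^{cd}$. No source can supply the Gaussian tail at radius $N^{Cd}$.

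**Closest prior work.** The optimum of Anonymous (2026, Theorem 1) is our starting point. Zhou et al. (2026) prove first-order total-variation bounds, up to logarithms, for sources with a Lipschitz score, general targets, and suitable grids. Exact finite-step Gaussian sampling is known when the path can change. Claustre et al. (2026) use direction-dependent schedules, Levy & Elad (2026) use a corrected schedule with the midpoint solver, and Tsimpos et al. (2026) add noise to the interpolant. The last work also shows, under regularity assumptions, that linear interpolation gives straight trajectories only for deterministic couplings. This does not prevent Euler from producing the correct endpoint *law* on a curved flow. Our lower bound rules that out in the present setting. We know of no earlier positive lower bound over all sources.

## 2 Source distribution and numerical error

Let $x_0\sim p$ and $x_1\sim\gamma=\mathcal N(0,I_d)$ be independent. Put $x_t=(1-t)x_0+tx_1$ and $v(x,t)=\mathbb E[x_1-x_0\mid x_t=x]$. We use $v(x,0)=-x$ and, for $t>0$, the continuous version given by Bayes' formula. Write $P_{N,p}$ for the law after $N$ uniform Euler steps from $p$. Throughout, $c$ and $C$ denote positive absolute constants.

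**Theorem 1 (the floor over all sources).**

*(a) For every $d\ge1$, $N\ge2$, and probability measure $p$ on $\mathbb R^d$,*
$$W_2(P_{N,p},\gamma)\ge W_1(P_{N,p},\gamma)\ge\exp(-C^dN^{4d+4}).$$

*(b) There is an absolute constant $N_0$ such that, for all $N,d\ge N_0$, some compactly supported $p$ satisfies*
$$W_2(P_{N,p},\gamma)\le\exp(-N^{d/60}).$$

The sampler commutes with invertible linear maps. For a target $\mathcal N(0,B)$ with $B\succ0$, the two bounds therefore hold after multiplication by $\sqrt{\lambda_{\min}(B)}$ and $\sqrt{\lambda_{\max}(B)}$, respectively.

### 2.1 Posterior dynamics

Put $M=N-1$. For $1\le k\le M$, let $\sigma_k=k/(N-k)$ and $\tau_k=1/\sigma_k$, and set $\tau_N=0$. We allow $p$ to be a finite measure of mass $|p|$, since normalization does not change the field. Define
$$g_k(u)=\int e^{-|u-\tau_kx|^2/2}\,p(dx),\qquad \pi_k(dx\mid u)=\frac{e^{-|u-\tau_kx|^2/2}\,p(dx)}{g_k(u)},$$
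and let $\bar x_k(u)$ be the mean of this posterior. We have $v(x,t)=(x-\mathbb E[x_0\mid x_t=x])/t$. Hence the $k$th Euler iterate divided by $k/N$ satisfies
$$U_1=\tau_1x_0,\qquad U_{k+1}=U_k-(\tau_k-\tau_{k+1})\,\bar x_k(U_k).\tag{1}$$
The output is $T(x_0)=U_N$.

Let $m_k$ and $V_k$ be the mean and total variance of $z_k(x)=U_k-\tau_kx$ under $\pi_k(\cdot\mid U_k)$. Then
$$\sigma_kU_k=x_0+\sum_{j<k}(\sigma_{j+1}-\sigma_j)m_j,\qquad T=m_M.\tag{2}$$
Thus $m_k$ is the velocity in the time variable $\sigma$.

**Proposition 1 (kernel growth).** *For $k<M$, the ratio $Z_k=g_{k+1}(U_{k+1})/g_k(U_k)$ satisfies*
$$Z_k\ge e^{V_k/(2N)}\ge1,\qquad |m_{k+1}-m_k|\le\sqrt{Z_k}\,\big(\sqrt{V_k}+\sqrt{V_{k+1}}\big).$$
*Moreover, for every finite measure $p$, every $k\le M$, and every $u$,*
$$|u-\tau_k\bar x_k(u)|^2\le2\log\big(|p|/g_k(u)\big).\tag{3}$$

The monotonicity is a variable-bandwidth form of the ascent property of mean shift (Comaniciu & Meer, 2002). A related density-ratio bound appears in Zhou et al. (2026).

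### 2.2 A distribution-free tail bound

By Proposition 1, a trajectory can become fast only if its kernel sum grows by a large factor. This limits the source mass that can follow fast trajectories.

**Proposition 2 (output tails).** *Let $\Phi(r)=e^{r^2/2}(\sqrt d/r)^d$. For every probability measure $p$, every $N\ge2$, and every $R\ge2\sqrt d$,*
$$\mathbb E\big[\Phi(|T|);\,|T|\ge R\big]\le C^dN^{2d+2}/R.$$

Under $\gamma$, every dyadic shell contributes the same positive amount to this expectation. That discrepancy gives Theorem 1(a) (Appendix A.2).

## 3 A source built from radial emitters

Widely separated copies of sources do not interact. We can therefore mix and rotate output laws, and only the law of $|T|^2$ needs to be matched.

Let $f$ be the $\chi^2_d$ density. We work in $n=d-1$ coordinates and reserve the last one for smoothing. Put
$$I=[1/200,\,1/100],\qquad F(q)=\sup_{\alpha\in I}1/f(q+\alpha).$$
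An *$R$-emitter* is a compactly supported finite measure $p=p_{\rm on}+p_{\rm off}$ on $\mathbb R^n$ such that $|T|=R$ holds $p_{\rm on}$-almost everywhere and
$$\mathcal W:=\frac{f(R^2)}{|p_{\rm on}|}\int F(|T|^2)\,dp_{\rm off}\le R^{-4}.\tag{4}$$
The *waste* $\mathcal W$ measures the unwanted output against the Gaussian mass available where it lands.

**Proposition 3 (emitters).** *There are absolute constants $\varepsilon\in(0,1/100)$ and $N_0$ such that the following hold for $N,d\ge N_0$, with $r_0=(1-\varepsilon)\sqrt n$.*

*(i) For each $R\ge0$ with $R^2\le r_0^2+1/100$, the uniform law on some centred sphere in $\mathbb R^n$ of radius $\rho\le\sqrt{n/N}$ has $|T|\equiv R$.*

*(ii) An $R$-emitter exists for every $R\in[r_0,N^{n/100}]$.*

For $R$ of order $\sqrt n$, we surround a small core by a spherical code of light atoms. These atoms stay nearly at rest until the core dominates their posterior at the last step. For larger $R$, each code point becomes a cluster. The first two steps focus many light atoms of that cluster into a narrow beam, which gains a factor of up to $N^{cn}$ in tail mass. Appendix A.6 mixes the emitters so that their waste is absorbed into the target.

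## 4 Conclusion and future work

For a Gaussian target and large $N$ and $d$, the optimal uniform-Euler error is $\exp(-N^{\Theta(d)})$. The first-order floor comes from restricting the source. Our construction relies on the exact field and on doubly exponentially small weights, so it describes the limit of source design and is not a training recommendation. We have not determined the constant in the exponent or the order of the optimum when $N$ or $d$ is below $N_0$. Non-Gaussian targets also remain open.

## A Proofs

### A.1 Kernel growth (Proposition 1)

Abbreviate $\pi_k=\pi_k(\cdot\mid U_k)$. Put $w_k=z_k-m_k$ and $\lambda=\tau_{k+1}/\tau_k\le1-1/N$. Equation (1) gives $z_{k+1}=m_k+\lambda w_k$. Hence $\pi_{k+1}=e^{\varphi}\pi_k/Z_k$, where
$$\varphi=(1-\lambda)\,m_k\cdot w_k+(1-\lambda^2)|w_k|^2/2.$$
Since $\mathbb E_{\pi_k}\varphi\ge V_k/(2N)$, Jensen's inequality gives the first claim. It also gives
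$$\int\sqrt{d\pi_k\,d\pi_{k+1}}=Z_k^{-1/2}\,\mathbb E_{\pi_k}e^{\varphi/2}\ge Z_k^{-1/2}.$$
For every $x$ we have $m_{k+1}-m_k=\lambda w_k(x)-w_{k+1}(x)$. Integrating the norm against $\sqrt{d\pi_k\,d\pi_{k+1}}$ and applying Cauchy–Schwarz proves the second claim.

Finally, $|p|=g_k(u)\int e^{|u-\tau_kx|^2/2}\pi_k(dx\mid u)$, so Jensen's inequality gives (3). □

### A.2 Output tails (Proposition 2) and the lower bound

*Proof of Proposition 2.* Partition $\mathbb R^d$ into cubes of side $\sigma_1$. The cube $Q$ containing $x_0$ has $p(Q)>0$ almost surely. Let $S=\max_j|m_j|$ be attained at step $k$, and write $\bar x=\bar x_k(U_k)$. Define
$$H_k(y)=\int e^{-\tau_k^2|x-y|^2/4}p(dx),\qquad Z_0=\frac{e^{d/2}g_1(U_1)}{p(Q)},\qquad A=\frac{e^{d/2}H_k(\bar x)\,e^{-S^2/2}}{p(Q)}.$$
On $Q$ we have $|z_1|\le\sqrt d$. Thus $\pi_1(Q)\ge1/Z_0$, and in particular $Z_0\ge1$. By Jensen's inequality,
$$H_k(\bar x)=g_k(U_k)\,e^{S^2/2}\,\mathbb E_{\pi_k}e^{m_k\cdot w_k+|w_k|^2/4}\ge g_k(U_k)\,e^{S^2/2+V_k/4}.$$
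Therefore $A\ge Z_0Z_1\cdots Z_{k-1}e^{V_k/4}$, and every factor is at least one. It follows that $Z_j\le A$ for $j<k$, and that $V_j\le2N\log A\le2NA$ for $j\le k$.

The bound on $\pi_1(Q)$ gives $|m_1|\le\sqrt d+\sqrt{Z_0V_1}$. Summing the increments in Proposition 1 yields
$$S\le\sqrt d+3N^{3/2}A.$$
On the event $R\le S<2R$ we therefore have $A\ge R/(6N^{3/2})$. Equation (2) also gives $|\bar x-x_0|\le4\sigma_MR$. Since $H_k\le H_M$,
$$\mathbb E[e^{S^2/2};R\le S<2R]\le\frac{6N^{3/2}e^{d/2}}R\sum_Q\ \sup_{\operatorname{dist}(y,Q)\le4\sigma_MR}H_M(y).$$
Each cube has diameter at most $\sigma_MR$. Comparing the sum with an integral bounds it by
$$(\sigma_M/\sigma_1)^d\int_{\mathbb R^d}e^{-(|y|-5R)_+^2/4}\,dy\le N^{2d}(CR/\sqrt d)^d.$$
Here we used $(|y|-5R)_+^2/4\ge d|y|^2/(2R^2)-25d$, which holds for $R\ge2\sqrt d$.

Thus $\mathbb E[\Phi(S);R\le S<2R]\le C^dN^{2d+2}/R$. Sum this over $R,2R,4R,\dots$. The proposition follows because $|T|\le S$ and $\Phi$ is increasing on $[\sqrt d,\infty)$. □

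*Proof of Theorem 1(a).* Take $R=10C^dN^{2d+2}$, with $C\ge1$ from Proposition 2, and let
$$\psi(x)=\min\{1,(|x|/R-1)_+\}\;\Phi(\min\{|x|,3R\}),$$
with $\psi(0)=0$. This function is $e^{5R^2}$-Lipschitz, and $\mathbb E\psi(T)\le0.1$. Integrating over $2R\le|x|\le3R$ gives
$$\int\psi\,d\gamma\ge\frac{2(d/2)^{d/2}}{\Gamma(d/2)}\log\frac32\ge0.3.$$
Hence $W_1(P_{N,p},\gamma)\ge0.2\,e^{-5R^2}$. □

### A.3 Spheres, codes, and reference trajectories

**Setting.** From now on we choose absolute constants in the following order: a large $K_0$, then $\beta=1/(100K_0^2)$ and $\varepsilon=\beta/(100K_0)$, and finally a large $N_0$. The constants $c,C$ do not depend on $K_0$.

Put $s_k=\tau_k/\tau_M$. Then $s_M=1$, and $s_k\ge2$ for $k<M$. We write $s$ for $s_k$ when the step is clear. The *contribution* of a part of the source is its term in $g_k(u)$.

*Proof of Proposition 3(i).* By symmetry, $|T|$ is constant on a sphere source. It is continuous in $\rho$ and vanishes at $\rho=0$. It thus suffices to show that $|T|\ge(1-\varepsilon/2)\sqrt n$ when $\rho=\sqrt{n/N}$.

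The point $\sigma_kU_k$ stays on the ray through $x_0$, at a distance $y_k\ge\rho$ from the origin. Put $D=n-1$ and $\kappa=\rho y_k/\sigma_k^2$. Under the posterior, the cosine $t$ of the angle to this ray has density proportional to $(1-t^2)^{(n-3)/2}e^{\kappa t}$. Integration by parts gives
$$D\,\mathbb Et=\kappa\,\mathbb E(1-t^2)\le\kappa\big(1-(\mathbb Et)^2\big),$$
a classical Bessel-ratio bound (Amos, 1974). Thus $P=y_k\rho\,\mathbb Et$ satisfies $P^2+D\sigma_k^2P\le\rho^2y_k^2$.

Define $\Delta_k=\rho^2+D\sigma_k^2-y_k^2$ and $\theta_k=\rho^2/(2\rho^2+D\sigma_k^2)$. Since $P^2\ge2\rho^2P-\rho^4$, we obtain $P\le\rho^2-\theta_k\Delta_k$. With $\epsilon_k=\sigma_{k+1}/\sigma_k-1$, equation (2) gives $y_{k+1}^2\ge y_k^2+2\epsilon_k(y_k^2-P)$. Hence
$$\Delta_{k+1}\le\big[1+2\epsilon_k(1-\theta_k)\big]\Delta_k+D(\sigma_{k+1}-\sigma_k)^2,\qquad\Delta_1=D\sigma_1^2.$$
The function $h(\sigma)=\sigma\sqrt{2\rho^2+D\sigma^2}$ is convex, and $\sigma_kh'(\sigma_k)=2(1-\theta_k)h(\sigma_k)$. The bracket is therefore at most $h(\sigma_{k+1})/h(\sigma_k)$.

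Let $k_0=\lfloor N/2\rfloor$ and $\sigma_0=0$. For $j\le k_0$ we have $\sigma_j-\sigma_{j-1}\le4/N$ and $h(\sigma_j)\ge\rho j/N$. Consequently
$$\Delta_{k_0}\le h(\sigma_{k_0})\sum_{j=1}^{k_0}\frac{D(\sigma_j-\sigma_{j-1})^2}{h(\sigma_j)}\le\frac{Cn\log N}{\sqrt N}.$$
Since $\sigma_{k_0}\in[1/2,1]$, this gives $|U_{k_0}|^2\ge n-1-Cn\log N/\sqrt N$. Finally, $|T-U_{k_0}|\le\tau_{k_0}\rho\le2\sqrt{n/N}$ by (1). □

The next lemma uses random coding with expurgation, as in Shannon (1959). Let $\chi_m$ be the density of the norm of a standard Gaussian in $\mathbb R^m$.

**Lemma A.1 (spherical codes).** *For $m\ge3$, $r\ge1$, and $0<\eta<1$, the sphere of radius $r$ in $\mathbb R^m$ contains a finite set $\mathcal C$ with*
$$|\mathcal C|\ge\frac\eta8\,\chi_m(r)e^{r^2/2}\Big(1+\frac{m-3}{4r^2}\Big)^{(m-1)/2}\ge\eta\,(cr/\sqrt m)^{m-1},$$
$$\max_{x\in\mathcal C}\sum_{x'\in\mathcal C\setminus\{x\}}e^{-|x-x'|^2/2}\le\eta,\qquad\sup_{|u|\le r}\sum_{x\in\mathcal C}e^{u\cdot x-r^2}\le Cm\log(3r).$$

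*Proof.* Let $\iota=\mathbb Ee^{-|x-x'|^2/2}$ for independent uniform points on the sphere. In terms of the chord length $\ell$, the area element is $|S^{m-2}|\,\ell^{m-2}(1-\ell^2/4r^2)^{(m-3)/2}d\ell$. Using $1-t\le e^{-t}$ and evaluating the Gaussian integral shows that $\eta/(8\iota)$ is at least the first stated lower bound. The second follows from Stirling's formula.

Draw $\lceil\eta/(4\iota)\rceil$ independent uniform points. By Markov's inequality, each violates the pair-sum condition with probability at most $1/4$. With probability at least $1/2$, at least half of them satisfy it.

For fixed $|u|=r$, the last sum has independent terms in $[0,1]$ and mean at most $2$. It exceeds $t$ with probability at most $e^{4-t}$. Take a union bound over a $(1/r)$-net of size at most $(3r^2)^m$, with $t=m\log(3r^2)+6$. The failure probability is at most $e^{-2}$. Moving $u$ by $1/r$ changes each term by a factor of at most $e$, and convexity extends the bound to the ball. Both events can therefore occur together. Delete the violating points. □

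**Lemma A.2 (tracking).** *Given reference means $c_k$, define $\hat u_1=\tau_1x_0$ and $\hat u_{k+1}=\hat u_k-(\tau_k-\tau_{k+1})c_k$. Suppose that, for all $k<j$, we have $|\bar x_k(u)-c_k|\le e_k$ whenever $|u-\hat u_k|\le\delta$. If $E=\sum_{k<j}(\tau_k-\tau_{k+1})e_k\le\delta$, then $|U_j-\hat u_j|\le E$. Also, for $0<\theta\le1/e$,*
$$\sum_{k\le M}(\tau_k-\tau_{k+1})\,\sigma_M\,\theta^{s_k}\le2\theta.\tag{5}$$

*Proof.* The first claim follows by induction from (1). The sum in (5) is at most $\theta+\int_1^\infty\theta^s\,ds$. □

We also use the Poincaré–Miranda theorem (Miranda, 1940). It states that a continuous map $[-\delta,\delta]^L\to\mathbb R^L$ has a zero if, for each $j$, its $j$th coordinate is negative on the face $h_j=-\delta$ and positive on the face $h_j=\delta$.

### A.4 Emitters at moderate radii

Here we prove Proposition 3(ii) for $r_0\le R\le K_0\sqrt n$.

Put $\eta=e^{-\beta n}$ and $\delta=\varepsilon\sqrt n$, so that $e^{R\delta}\le\eta^{-1/100}$. The *core* $\mu$ is the sphere source with output radius $r_0$. Its radius satisfies $\rho\le\sqrt{n/N}\le\delta/16$. Take $\mathcal C$ from Lemma A.1 with $(m,r)=(n,R)$. For parameters $h_x\in[-\delta,\delta]$, set $\tilde x=(1+h_x/R)x$ and
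$$p_{\rm off}=\mu,\qquad p_{\rm on}=\eta e^{-R^2/2}\sum_{x\in\mathcal C}\delta_{\sigma_M\tilde x}.$$
The support has diameter at most $3R\sigma_M$. All estimates below are uniform in the parameters.

**Code atoms.** Start at $x_0=\sigma_M\tilde x$. Use $c_k=x_0$ for $k<M$ and $c_M=0$. Then $\hat u_k=s_k\tilde x$ for $k\le M$, and $\hat u_N=\tilde x$. For $|u-\hat u_k|\le\delta$, the contributions in units of $\eta e^{-R^2/2}$ are as follows.

- The starting atom contributes between $e^{-\delta^2/2}$ and $1$.
- The other atoms contribute at most $\sum_{x'\ne x}e^{-s^2(|x-x'|-3\delta)_+^2/2}\le(\eta e^{6R\delta})^{s^2}\le\eta^{0.94s^2}$.
- For $k<M$, the core contributes at most $\eta^{-1}e^{R^2/2-s^2(R-3\delta)^2/2}\le\eta^{s^2}$.
- For $k=M$, the core contributes at least $\eta^{-1}e^{R^2/2-(R+3\delta)^2/2}\ge\eta^{-0.96}$.

Thus all but $\eta^{s/2}$ of the posterior lies on the starting atom when $k<M$, and on the core when $k=M$. Lemma A.2 gives
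$$|T-\tilde x|\le6R\eta^{1/2}+\tau_M\rho\le\delta/2.$$
Since $|\tilde x|=R+h_x$, Poincaré–Miranda supplies parameters for which every code atom has $|T|=R$.

**The core.** Start in the core, and let $U_k^0$ be the trajectory for $\mu$ alone. Then $|U_k^0|\le r_0+\tau_k\rho$. Any $u$ within $\delta$ of $U_k^0$ can thus be written as $u'+u''$, with $|u'|\le R$ and $|u''|\le2s\delta$.

By Jensen's inequality, the core contributes at least $e^{-|u|^2/2-s^2\delta^2/2}$. The ratio of the code's contribution to the core's is therefore at most
$$\eta\,e^{5s^2R\delta-(s-1)^2R^2/2}\sum_{x\in\mathcal C}e^{s(u'\cdot x-R^2)}\le\eta\,e^{5s^2R\delta-(s-1)^2R^2/2}(Cn\log n)^s\le\eta^{s^2/2}.$$
The last inequality holds both for $s=1$ and for $s\ge2$. Adding the code thus moves the posterior mean by at most $3R\sigma_M\eta^{s^2/2}$.

We now show inductively that $|U_k-U_k^0|\le\delta$. The derivative of $\bar x_k$ is $\tau_k$ times the posterior covariance, so each step for $\mu$ alone is $(1+nN)$-Lipschitz. Before step $k_0=\lfloor N/2\rfloor$ we have $s\ge M$, and the accumulated discrepancy is at most
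$$3RN^3(1+nN)^N\eta^{M^2/2}\le\delta/4.$$
From step $k_0$ on, use the fact that two posterior means of $\mu$ differ by at most $2\rho$. By (5), the discrepancy grows by at most $2\tau_{k_0}\rho+6R\eta^{1/2}\le\delta/2$. Hence $(1-2\varepsilon)\sqrt n\le|T|\le\sqrt n$ on the core.

**Waste.** On this range, Stirling's formula gives $F(|T|^2)\le n^Ce^{C\varepsilon^2n}\le e^{\beta n}$. Since $f(R^2)\le\chi_n(R)$ and $R^2\le K_0^2n$, Lemma A.1 gives $|p_{\rm on}|\ge\eta^2f(R^2)e^{10\beta n}/8$. Therefore $\mathcal W\le8e^{-7\beta n}\le R^{-4}$. □

### A.5 Emitters at large radii

Here we prove Proposition 3(ii) for $K_0\sqrt n\le R\le N^{n/100}$.

#### A.5.1 The source

Set
$$\Theta=\min\Big\{\frac R{100\sqrt n},\sqrt N\Big\},\quad K=\Theta\sqrt n,\quad\eta=\frac{e^{-100n}}{R^2},\quad\delta=\frac{10n}R,\quad R'=\sqrt{R^2-n}-7K.$$
Our choice of constants ensures that
$$20\sqrt n\le K\le R/100,\qquad e^{-K^2}\le\eta,\qquad\delta\le\sqrt n/100,\qquad R'\ge0.92R.$$

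Apply Lemma A.1 with $(m,r)=(n,R'/\sqrt2)$ and with $(m,r)=(n-1,\sqrt{\Theta n})$, and discard surplus points. This gives a set $\Omega$ of unit vectors and, for each $\omega\in\Omega$, a set $\Xi_\omega$ of unit vectors in $\omega^\perp$. They satisfy
$$\sum_{\omega'\ne\omega}e^{-R'^2|\omega-\omega'|^2/4}\le\eta,\qquad\sum_{\xi'\ne\xi}e^{-K\sqrt n\,|\xi-\xi'|^2/2}\le\eta,\tag{6}$$
and their sizes are
$$|\Omega|=\lceil\eta(cR/\sqrt n)^{n-1}\rceil\le(R/\sqrt n)^n,\qquad|\Xi_\omega|=L:=\lceil\eta(c\sqrt\Theta)^{n-2}\rceil\le e^{K^2}.$$

For $\xi\in\Xi_\omega$, define the vectors
$$b=K\omega+K\xi,\qquad a=6K\omega-(K-\sqrt n)\xi,\qquad v=a+b=7K\omega+\sqrt n\,\xi.$$
Their norms do not depend on $(\omega,\xi)$, and $|v|^2-|a|^2\ge12K^2$.

The core $\mu$ is now the uniform probability measure on $\{\pm\sigma_1\}^n$. Let $c_\omega$ be a vertex maximizing the inner product with $\omega$. The *cluster* of $\omega$ consists of one hub, together with one relay and one leaf for each $\xi\in\Xi_\omega$:

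| atom | position | weight |
|---|---|---|
| hub | $x_\omega=c_\omega+\sigma_MR'\omega$ | $w_1=\eta e^{-(R^2-\lvert v\rvert^2)/2}$ |
| relay | $x_\omega+\sigma_2b$ | $w_2=\eta^2e^{-(R^2-\lvert a\rvert^2)/2}$ |
| leaf | $x_\omega+\sigma_2b+\sigma_1(a+h\omega)$ | $w_3=\eta^3e^{-R^2/2}$ |

Each leaf has its own parameter $h\in[-\delta,\delta]$. The leaves form $p_{\rm on}$. The core, hubs, and relays form $p_{\rm off}$. Each cluster has mass at most $2w_1$ and diameter at most $CK\sigma_2$. The whole source has mass at most $2$ and diameter at most $3R\sigma_M$.

#### A.5.2 Leaf trajectories

Fix a leaf. Take its relay as $c_1$ and its hub as $c_k$ for $2\le k<M$. Then
$$\hat u_1=\tau_1c_1+a+h\omega,\qquad\hat u_k=\tau_kx_\omega+v+h\omega\quad(2\le k\le M).$$
We bound the contributions at any $u$ with $|u-\hat u_k|\le\delta$, writing $z=u-\tau_kx$ for an atom at $x$.

**The leaf's own cluster.** First set $u=\hat u_k$ and set all parameters to zero. Let $\nu=\sigma_2/\sigma_1\in[2,2.2]$, and let $a',b'$ be the vectors belonging to $\xi'$.

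At step $1$, the leaf's own relay contributes $\eta^2e^{-R^2/2}$. The other atoms satisfy the following bounds.

- A relay $\xi'$ has $z=a+\nu K(\xi-\xi')$, so $|z|^2\ge|a|^2+2K^2|\xi-\xi'|^2$.
- A leaf $\xi'$ has $z=((\nu-1)K+\sqrt n)(\xi-\xi')$, so $|z|\ge K|\xi-\xi'|$.
- The hub has $z=v+(\nu-1)b$, so $|z|^2\ge|v|^2+14K^2$.

By (6), their total contribution is at most $C\eta$ times that of the leaf's own relay.

At a step $2\le k\le M$, the hub contributes $\eta e^{-R^2/2}$. Put $\lambda=\tau_k/\tau_2\le1$.

- A relay $\xi'$ has $z=v-\lambda b'$. Since $b'\cdot(v-b')>0$, we have $|z|^2\ge|v-b'|^2=|a|^2+K\sqrt n\,|\xi-\xi'|^2$.
- A leaf $\xi'$ has $z=v-\lambda(b'+a'/\nu)$, so $z\cdot\omega\ge3K$.

By (6) and $L\le e^{K^2}$, their total contribution is at most $C\eta$ times that of the hub.

All of these vectors satisfy $|z|\le12K$. Restoring the parameters and $u$ moves each by at most $3\delta$. Because $K\delta\le n/10$, each contribution changes by a factor of at most $e^{4n}$.

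**Other clusters.** For an atom in the cluster of $\omega'\ne\omega$, put $D=R'(\omega-\omega')$. Then
$$z=v^*+s(D+e),\qquad v^*=v+h\omega+u-\hat u_k,\qquad|e|\le\zeta:=CK/N^2.$$
At step $1$, the vector $e$ includes the term $(\nu-1)b/s_1$. We have $\omega\cdot D\ge0$ and $K\zeta\le Cn/N$, and (6) implies $|D|\ge20\sqrt n$. Hence
$$|z|^2-|v^*|^2\ge s^2(|D|-\zeta)^2-4s\sqrt n\,|D|-16sK\zeta\ge s^2|D|^2/2.$$
By (6), the other clusters together contribute at most $2e^{4n}\eta^{1+s^2}e^{-R^2/2}$.

**The core before the last step.** Every core atom has $z\cdot\omega\ge sR'$. For $s\ge2$, the core therefore contributes at most $e^{-0.42s^2R^2}\le\eta^{2+s}e^{-R^2/2}$.

Combining these bounds for $k<M$, the posterior mass away from $c_k$ is at most $Ce^{8n}\eta$ inside the leaf's cluster and at most $Ce^{8n}\eta^s$ outside it. Lemma A.2 gives
$$|U_M-\hat u_M|\le C(\tau_1\sigma_2K+R)\,e^{8n}\eta\le1/R\le\delta.$$

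**The last step.** Put $y=U_M-\tau_Mc_\omega$. It lies within $1/R$ of $(\sqrt{R^2-n}+h)\omega+\sqrt n\,\xi$. The core thus contributes at least
$$2^{-n}e^{-|y|^2/2}\ge e^{-12n}e^{-R^2/2}.$$
All clusters together contribute at most $Ce^{4n}\eta e^{-R^2/2}$. Hence $T$ is within $1/R$ of the mean $m^\mu$ of $z$ under the posterior of the core alone. The choice of $c_\omega$ and inequality (3) give
$$m^\mu\cdot\omega\ge y\cdot\omega,\qquad|m^\mu|^2\le|y|^2+2n\log2.$$
If $h=\delta$, the first inequality yields $|T|\ge\sqrt{R^2-n}+\delta-2/R>R$. If $h=-\delta$, the second yields $|m^\mu|^2\le R^2-16n$, so $|T|<R$. By Poincaré–Miranda, we can fix the parameters so that every leaf has $|T|=R$.

#### A.5.3 The remaining trajectories

We claim that $|T|\ge\sqrt n/10$ on $p_{\rm off}$.

**Core atoms.** By Proposition 1, $g_k(U_k)\ge2^{-n}$ and $|m_k|\le2\sqrt n$. Equation (2) then gives $|U_k|\le2\sqrt n$. The clusters therefore have posterior mass at most $2^ne^{-0.32s^2R^2}\le\eta^s$. By (5), removing them from the posterior means changes
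$$T=\sum_k(\tau_k-\tau_{k+1})\big(x_0-\bar x_k(U_k)\big)$$
by at most $6R\eta\le1$. After this removal, every term has a nonnegative component along $x_0$. The component of the first term is $(1-\tau_2/\tau_1)(1-\tanh1)\sqrt n\ge0.11\sqrt n$. Thus $\sqrt n/10\le|T|\le2\sqrt n$.

**Hubs and relays.** A hub has $g_1(U_1)\ge w_1$. A relay has $g_1(U_1)\ge w_1e^{-\nu^2K^2}\ge w_1e^{-5K^2}$, because of its hub. In both cases $g_k(U_k)\ge w_1e^{-5K^2}\ge e^{-R^2/2}$ at every step.

We show by induction that $|m_k|\le R/10$ for $k<M$. If this holds before step $k$, then $|U_k-\tau_kx_0|\le R/10$ by (2). Core atoms then have $0.8sR\le|z|\le2sR$ and total posterior mass at most $e^{-s^2R^2/6}$. Apply (3) to the clusters alone, which supply at least half of $g_k(U_k)$. Their posterior mean of $z$ has squared norm at most $2\log(4|\Omega|e^{5K^2})\le R^2/200$. This closes the induction, and (2) gives $|U_M|\ge0.8R$.

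Every source point satisfies $\tau_M|x|\le R'+K$. If $|U_M|\ge R'+6K$, it follows that $|T|\ge5K$. Otherwise the core contributes at least $e^{-(R-0.9K)^2/2}\ge e^{-R^2/2+0.8KR}$. The clusters have total mass
$$2|\Omega|w_1\le e^{-R^2/2+25K^2+\sqrt n R}\le e^{-R^2/2+0.3KR}.$$
Their posterior mass is then at most $e^{-KR/2}$, so $|T|\ge R/2$. This proves the claim.

#### A.5.4 Waste

The density $f$ is unimodal. For $n/100\le q\le\ell$, Stirling's formula therefore gives $F(q)\le C^n+1/f(\ell+1)$. In particular, $F(|T|^2)\le C^n$ on the core.

By Proposition 1, $|T|^2\le\ell$ with $e^{\ell/2}=2/w_1$ for hubs and $e^{\ell/2}=2e^{5K^2}/w_1$ for relays. Both values satisfy $\ell\ge R^2/2$, so
$$f(R^2)/f(\ell+1)\le2^{n/2}e^{(\ell+1-R^2)/2}.$$
Since $w_2\le w_1e^{-6K^2}$, we obtain
$$f(R^2)\int F(|T|^2)\,dp_{\rm off}\le C^nf(R^2)+C^ne^{-R^2/2}|\Omega|\,(1+Le^{-K^2}).$$
Also $f(R^2)\le C^ne^{-R^2/2}|\Omega|/\eta$ and $|p_{\rm on}|=|\Omega|L\eta^3e^{-R^2/2}$. Consequently
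$$\mathcal W\le C^n\big(\eta^{-4}/L+\eta^{-3}e^{-K^2}\big)\le C^nR^{10}\,\Theta^{-(n-2)/2}.$$

If $\Theta=R/(100\sqrt n)$, then $R^4\mathcal W\le C^n\Theta^{15-n/2}\le1$ for large $K_0$. If $\Theta=\sqrt N$, then $R^4\mathcal W\le C^nN^{0.14n-(n-2)/4}\le1$ for large $N_0$. This proves (4) and completes Proposition 3. □

### A.6 Assembling the source (Theorem 1(b))

**Mixtures.** Let $\mathcal K$ be the $W_2$-closure of the output laws of compactly supported sources on $\mathbb R^d$. It is invariant under rotations.

It is also convex. By (1), translating a source together with its starting point leaves $T$ unchanged. Mix finitely many translated sources and let their separations tend to infinity. Near each copy, the posterior mean converges locally uniformly to that of the copy alone. There are finitely many steps, so the output converges uniformly on each copy. Since $\mathcal K$ is closed, it also contains continuous mixtures of its elements with uniformly bounded supports. In particular, it contains rotation averages.

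**Smoothing the waste.** In one dimension, a symmetric two-point source has constant $|T|$. This value is zero at separation zero. For the source $\{\pm\sigma_1\}$ it is at least $0.11$, by the first-term computation in Appendix A.5.3. By continuity, every $\alpha\in I$ equals $|T|^2$ for some such source. For a product source, the recursion (1) acts separately on the two factors.

Put $q_{\max}=N^{n/50}$ and fix a mesh $\theta\in(0,1)$. For $q\in[r_0^2,q_{\max}]$, let $\hat q$ be $q$ rounded down to the grid $r_0^2+\theta\mathbb Z$. At each of the finitely many grid values, choose a $\sqrt{\hat q}$-emitter, scaled so that $|p_{\rm on}|=1$.

Consider a desired squared radius $y\in(r_0^2+1/100,\,q_{\max}]$. Draw $\alpha$ uniformly from $I$ and put $q=y-\alpha$. Take the product of the emitter at $\hat q$ with the two-point source for $\alpha$. After averaging over $\alpha$, the measure of $|T|^2$ has two parts. One is a unit mass within $\theta$ of $y$. The other is a positive measure $J_y$ coming from $p_{\rm off}$. For $y\le r_0^2+1/100$, use Proposition 3(i) with a zero last coordinate, and set $J_y=0$.

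Change variables from $(y,\alpha)$ to $(q,\alpha)$. For fixed $q$, the unwanted output is spread over a translate of $I$. Moreover, $f(q+\alpha)\le Cf(\hat q)$ because $\hat q\ge d/2$. For any $t$, we also have $\mathbf 1\{y'-t\in I\}\le f(y')F(t)$. By (4), the measure $\int_0^{q_{\max}}J_y\,f(y)\,dy$ therefore has density at $y'$ at most
$$Cf(y')\int_{r_0^2}^{q_{\max}}\hat q^{-2}\,dq\le\frac Cn\,f(y')\le\frac12f(y').\tag{7}$$

**Absorbing the waste.** Let $f_*$ be the measure with density $f$ on $[0,q_{\max}]$. For a measure $\omega$ on this interval, let $\mathcal J\omega$ be the restriction of $\int J_y\,\omega(dy)$ to it. The operator $\mathcal J$ is positive, and $\mathcal Jf_*\le f_*/2$ by (7). Hence
$$\omega_*=\sum_{j\ge0}\mathcal J^{2j}(f_*-\mathcal Jf_*)$$
converges, is nonnegative, and solves $\omega_*+\mathcal J\omega_*=f_*$. In particular, $\omega_*\le f_*$. The measure $\omega_*+\int J_y\,\omega_*(dy)$ thus has density exactly $f$ on $[0,q_{\max}]$, and by (7) it has density at most $f$ beyond that interval.

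Let $\gamma'$ be the rotation-invariant measure with this distribution of squared norms. Then $\gamma'\le\gamma$, with equality on $\{|x|^2\le q_{\max}\}$. Mix the output laws according to $\omega_*$, normalize, and average over rotations. The result is an element of $\mathcal K$ within $\sqrt\theta$ of $\gamma'/|\gamma'|$.

Couple the common part $\gamma'$ of $\gamma'/|\gamma'|$ and $\gamma$ identically, and couple the remainders independently. Since $q_{\max}\ge Cd$,
$$W_2^2(\gamma'/|\gamma'|,\gamma)\le6\int_{|x|^2>q_{\max}}|x|^2\,d\gamma\le e^{-q_{\max}/4}.$$
This bound does not depend on $\theta$. Letting $\theta\to0$ gives, over compactly supported sources,
$$\inf_pW_2(P_{N,p},\gamma)\le\exp\big(-N^{(d-1)/50}/8\big)<\exp(-N^{d/60}).\qquad\square$$
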